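\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\blank}{\#}
\newcommand{\Proof}{\noindent{\bf Proof.} }

\begin{document}

\title{When Can Finite Countermodel Finding\\ Be Made to Terminate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The finite countermodel method proves a parameterized system safe by finding a
finite monoid that recognizes an inductive invariant. It is stronger than
monotonic abstraction, but it may run forever. We ask for which classes of
invariants the search can be stopped without missing a proof. We consider
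positive varieties of regular languages that have finite rank, as do all those
defined by finitely many laws, and that are closed under at least one of
complement, concatenation, marked concatenation and hiding of local state.
For every such class we prove that some sound and terminating verifier for
length-preserving regular systems is complete relative to the class if and only
if the class, or the class of its complements, induces a well quasi-order on
words. Equivalently, the class passes one test on one-letter words and another on
a single Zimin word. Under complement this is the restricted Burnside property.
Under marked concatenation exactly one class passes, the one underlying monotonic
abstraction. The first test is necessary without any assumption on rank or
closure, and it already excludes first-order, piecewise testable and modular
invariants.
\end{abstract}

\section{Introduction}

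Safety of parameterized systems is undecidable, so every sound automatic method
misses some safe systems. It can do so in two ways: by giving up, or by running
forever. Monotonic abstraction \cite{Mon} is of the first kind. It looks for an
inductive invariant closed under deletion of processes, and it always stops
because the subword order is a well quasi-order. The finite countermodel method
(FCM) is of the second kind. It describes reachability by first-order formulae
over a monoid and passes them to a finite model finder. Lisitsa \cite{L10} showed
that FCM subsumes monotonic abstraction and regular model checking, and verified
with it a protocol on which monotonic abstraction fails. The price is
termination. If the model finder has not answered, as happened in \cite{L10} for
Peterson's algorithm, the method gives no indication of whether to wait.

A natural remedy is to aim at fewer countermodels. One may ask for a commutative
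monoid, an aperiodic monoid or a group. One may also add axioms allowing certain
blocks of processes to be dropped, copied or moved. Each choice defines a class
of regular invariants. If the class comes from an effective well quasi-order,
then the search can be made to terminate; this is the principle behind
well-structured transition systems \cite{ACJT,FS,Padon}. Is there any other class
for which it can?

The aim of this paper is to prove that, for a broad family of classes, there is
none. The family consists of the \emph{positive varieties} of regular languages
that have \emph{finite rank} and are closed under one further standard operation:
complement, concatenation, marked concatenation, or hiding of local state. It
contains, for example, the class defined by any finite set of identities on the
monoid, with or without $\omega$-powers. Our lower bounds do not depend on how the
search is organized. They say that no sound and terminating algorithm proves all
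the length-preserving regular systems that have an invariant in the class.

We identify two obstructions to termination. The first is unbounded counting,
either exact or modular. The second may be present when all counting is bounded:
a class that isolates one sufficiently long Zimin word can store a counter in the
\emph{shape} of a configuration. We then show that within our family there is no
third obstruction. One consequence is a characterization of monotonic
abstraction. Among positive varieties of finite rank closed under marked
concatenation, the counterpart of existential quantification over a process, only
the upward closed sets admit a terminating method.

Section~\ref{sec:setting} defines the problem and states the classification.
Section~\ref{sec:case} treats modular countermodels as a case study.
Section~\ref{sec:obstr} establishes the two obstructions, and
Section~\ref{sec:term} proves termination in their absence. Related work is
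discussed in Section~\ref{sec:rel}, and Section~\ref{sec:con} concludes.

\subsection{Preliminaries}

Alphabets are finite, $\eps$ is the empty word, and $[m]=\{1,\dots,m\}$. Factors
are contiguous, while subwords need not be. Morphisms and substitutions may erase
letters. A quasi-order $\le$ is a \emph{well quasi-order} (wqo) if every infinite
sequence has terms $w_i\le w_j$ with $i<j$; every infinite sequence then has an
infinite ascending subsequence. The subword order is a wqo \cite{Higman}. A
quasi-order on words is \emph{monotone} if it is compatible with concatenation. A
language that is upward or downward closed for a monotone wqo is regular
\cite{EHR}.

Our two-counter machines are deterministic, start in a non-halting state $q_0$
with both counters zero, and have halting states $\mathit{acc}$ and
$\mathit{rej}$. An instruction is either ``increment $c$ and go to $p$'' or ``if
$c=0$ go to $p$, else decrement $c$ and go to $p'$''. Since they simulate Turing
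machines \cite{Minsky}, the accepting machines and the rejecting machines are
recursively inseparable.

The \emph{Zimin words} $Z_m\in[m]^*$ are given by $Z_0=\eps$ and
$Z_{m+1}=Z_m\,(m+1)\,Z_m$. Thus $Z_3=1213121$. In $Z_m$ the letter $1$ alternates
with the other letters, and the largest letter of a nonempty factor occurs in that
factor exactly once. We use one deep result, which rests on Zelmanov's solution of
the restricted Burnside problem for groups \cite{Zel}.

\begin{proposition}[Sapir \cite{Sapir87,Sapir91}]\label{prop:sapir}
Let $1\le i<j$, let $m\ge1$, and let $W\ne Z_m$ be a nonempty word. There is a
computable function $f$ such that every finite $k$-generated semigroup satisfying
the identities $x^i=x^j$ and $Z_m=W$ has at most $f(k)$ elements.
\end{proposition}

\section{Regular systems and classes of countermodels}\label{sec:setting}

A \emph{system} is a tuple $\Sy=(\Sigma,\Init,T,\Bad)$. Here $\Init$ and $\Bad$
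are regular subsets of $\Sigma^*$, and $T$ is a length-preserving relation given
by an automaton over $\Sigma\times\Sigma$. The system is \emph{safe} if
$T^*(\Init)\cap\Bad=\emptyset$. An \emph{invariant} is a set $I$ with
$\Init\subseteq I$, $T(I)\subseteq I$ and $I\cap\Bad=\emptyset$.

\subsection{First-order encoding}

Up to notation we use the encoding of \cite{L10}. The vocabulary has the letters
and a unit $e$ as constants, a product $*$, and a unary predicate $R$. For each
pair of states $p,q$ of one of the three automata there is a predicate $A_{pq}$,
binary for $T$ and unary otherwise. The set $\Phi_\Sy$ consists of the monoid
axioms and the universal closures of the following formulae.
\begin{itemize}
\item $A_{pp}(e)$; $A_{pq}(a)$ for each transition $(p,a,q)$; and
$A_{pq}(x)\land A_{qs}(y)\to A_{ps}(x*y)$. For $T$ these are read componentwise.
\item For $p$ initial and $q$ final in the respective automaton:
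$A_{pq}(x)\to R(x)$ for $\Init$, $R(x)\land A_{pq}(x,y)\to R(y)$ for $T$, and
$\neg(R(x)\land A_{pq}(x))$ for $\Bad$.
\end{itemize}
A \emph{countermodel} for $\Sy$ is a model of $\Phi_\Sy$. As the formulae are
universal, we may assume that it is generated by the letters.

A \emph{rule} $u\to v$ is a pair of words over variables. For a set $E$ of rules
we write $p\,\sigma(u)\,s\Rightarrow_E p\,\sigma(v)\,s$ whenever $u\to v$ is in
$E$, $\sigma$ is a substitution, and $p,s$ are words. A language \emph{respects}
$E$ if it is closed under $\Rightarrow_E$, and $\Reg(E)$ is the class of regular
languages that respect $E$. For instance, the invariants of monotonic abstraction
form the class $\Reg(x\to\eps)$. Let $\Phi_E$ consist of the formulae
$R(y*u*z)\to R(y*v*z)$ for $u\to v$ in $E$, with $y,z$ fresh.

\begin{proposition}[adequacy of encoding]\label{prop:adequacy}
Let $h$ be a morphism from $\Sigma^*$ onto a finite monoid $M$. Then $M$, with the
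letters interpreted by $h$, expands to a model of $\Phi_\Sy\cup\Phi_E$ if and only
if $h$ recognizes an invariant of $\Sy$ that respects $E$.
\end{proposition}
\Proof In a model, $A_{pq}$ holds of the image of every label of a path from $p$
to $q$. Hence the inverse image of $R$ is an invariant, and it respects $E$.
Conversely, let $I=h^{-1}(h(I))$ be such an invariant. Interpret $R$ by $h(I)$, and
$A_{pq}$ by the images of the labels of paths from $p$ to $q$. Every formula is
then checked by lifting its arguments to words. $\Box$

\medskip
This is the argument of \cite[Theorem~2]{L10}. That theorem is stated for any
regular set separating $T^*(\Init)$ from $\Bad$, but closure under $T$ has to be
added. Indeed, for a safe system the complement of $\Bad$ is always a separator,
and safety is not recursively enumerable.

\subsection{Classes of invariants}

A \emph{positive variety} $\C$ \cite{Pin} assigns to each alphabet $\Sigma$ a set
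$\C(\Sigma)$ of regular languages containing $\emptyset$ and $\Sigma^*$. It must be
closed under finite unions and intersections, inverse morphisms, and quotients
$L\mapsto\{w\mid pws\in L\}$. Every $\Reg(E)$ is a positive variety. So is the
class of languages recognized by any family of finite monoids closed under finite
products. The complements of the languages in $\C$ form a positive variety
$\overline\C$.

Write $u\le_\C v$ if every language of $\C$ that contains $u$ also contains $v$.
This quasi-order is monotone and is preserved by morphisms. Thus $u\le_\C v$ says
that all languages of $\C$ respect the rule $u\to v$. We say that $\C$ has a
\emph{power law} if $x^i\le_\C x^j$ for a letter $x$ and some $i\ne j$.

Let $X_n$ be a set of $n\ge1$ variables. The class $\C$ has \emph{rank at most
$n$} if a regular language $L\subseteq\Sigma^*$ belongs to $\C$ as soon as all the
languages
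\begin{equation}\label{eq:rank}
\{w\in X_n^*\mid p\,\sigma(w)\,s\in L\},\qquad
p,s\in\Sigma^*,\quad \sigma:X_n^*\to\Sigma^*,
\end{equation}
belong to $\C$. This holds for $\Reg(E)$ if each rule has at most $n$ variables.
It holds likewise for classes defined by profinite identities or inequalities in
at most $n$ variables, such as the star-free languages.

Besides complement and concatenation we consider \emph{marked concatenation}
$K,L\mapsto KaL$, where $a$ is a letter, and \emph{hiding}. Hiding takes the image
of a language under a surjective letter-to-letter morphism; it forgets part of the
local state of each process.

\subsection{The classification}

For a class $\C$ of languages, $\Inv(\C)$ is the following problem.

\medskip
{\it \underline{Given:} A system $\Sy$, including its alphabet.

\underline{Question:} Does $\Sy$ have an invariant in $\C$?}
\medskip

A user would be content with less than a decision procedure. A \emph{terminating
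verifier} for $\C$ is an algorithm that halts on every system, accepts those with
an invariant in $\C$, and rejects the unsafe ones. A \emph{size bound} for $\C$ is
a function $b$ such that every system $\Sy$ with an invariant in $\C$ has a
countermodel with at most $b(\Sy)$ elements. A decision procedure for $\Inv(\C)$
is a terminating verifier, and a computable size bound gives one. A terminating
verifier for a class also serves for its subclasses.

\begin{theorem}[classification]\label{th:main}
Let $\C$ be a positive variety of rank at most $n$. Assume that $\C$ or
$\overline\C$ is closed under at least one of complement, concatenation, marked
concatenation and hiding. Then the following are equivalent.
\begin{itemize}
\item[(a)] $\C$ has a terminating verifier.
\item[(b)] $\C$ has a computable size bound.
\item[(c)] One of $\le_\C$ and its converse is a wqo over every alphabet.
\item[(d)] $\C$ has a power law, and contains neither $\{Z_{n+1}\}$ nor its
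complement.
\end{itemize}
If $\C$ is closed under complement, these conditions are also equivalent to the
decidability of $\Inv(\C)$, and to the finiteness of every $\C(\Sigma)$.
\end{theorem}

We will repeatedly use \emph{duality}. A set is an invariant of
$(\Sigma,\Init,T,\Bad)$ exactly when its complement is an invariant of
$(\Sigma,\Bad,T^{-1},\Init)$. Moreover, $\overline\C$ has the same rank as $\C$ and
the converse order. So each of (a)--(d) holds for $\C$ if and only if it holds for
$\overline\C$.

\section{Case study: modular countermodels}\label{sec:case}

Call a language \emph{$N$-modular} if membership depends only on the numbers of
occurrences of the letters modulo $N$. These are the invariants given by finite
abelian groups. They cannot single out a configuration, and they cannot express
that a counter is positive. Nevertheless they can follow any halting computation.

\begin{proposition}\label{prop:mod}
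From a two-counter machine one can compute a system with the following properties.
If the machine rejects, the system is unsafe. If it accepts after $K$ steps, the
system has an $N$-modular invariant for every $N>K!$.
\end{proposition}

The rest of this section is the proof. The idea is to replace the test $c\ne0$ at
time $t$ by the test that $c$ divides $t!$. The latter needs only linear
equations, and it remains sound modulo large numbers.

\subsection{A program with linear equations}

The program has variables $c_1,c_2,t,f,i,s$ over $\N$. It starts at location $q_0$
with $f=1$ and all other variables zero. Each transition is a conjunction of linear
equations between old and new (primed) values, and a variable whose new value is
not mentioned keeps its value. For each non-halting state $q$ there are locations
$q,q^1,q^2$ and transitions
\[
\begin{array}{ll}
q\to q^1: & t'=t+1,\quad i'=t+1,\quad s'=0;\\
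q^1\to q^1: & i'=i-1,\quad s'=s+f;\\
q^1\to q^2: & i=0,\quad f'=s.
\end{array}
\]
Let $c$ be the counter used by the instruction at $q$. For an increment we add
$q^2\to p$ with $c'=c+1$. For a test we add
\[
q^2\to p:\ c=0;\qquad q^2\to q^2:\ s'=s-c;\qquad q^2\to p':\ s=0,\ c'=c-1.
\]
When step $k+1$ of the machine is simulated, the program arrives at $q^2$ with
$s=f=(k+1)!$ and $c\le k$. If $c\neq0$, then $c$ divides $s$. So the program can
follow the run of the machine, and it reaches $\mathit{rej}$ if the machine
rejects.

\subsection{Verification modulo $N$}

Suppose that the machine accepts, passing through states $q_0,\dots,q_K$, and let
$N>K!$. Let $H$ be the set of program states for which there is a $k\le K$ such
that, modulo $N$, the variables $c_1,c_2$ agree with the counters after $k$ steps
and one of the following holds:
\begin{itemize}
\item the location is $q_k$, $t\equiv k$ and $f\equiv k!$;
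\item $k<K$, the location is $q_k^1$, $t\equiv k+1$, $f\equiv k!$ and
$s+i\cdot f\equiv(k+1)!$;
\item $k<K$, the location is $q_k^2$, $t\equiv k+1$, $f\equiv(k+1)!$, and
$s\equiv f$ if $c\equiv0$.
\end{itemize}
The set $H$ contains the initial state and no state at $\mathit{rej}$. It is closed
under transitions, and only the two exits of a test need comment. If the zero exit
is taken, the true counter is divisible by $N$ and at most $k<N$, so it is zero. If
the other exit is taken, then $s\equiv0$, whereas $f\equiv(k+1)!\not\equiv0$. Hence
$c\not\equiv0$, and the true counter is not zero.

\subsection{Encoding as a system}

The alphabet consists of the locations, one letter for each variable, and a blank
$\blank$. A word with exactly one occurrence of a location encodes the program
state given by its letter counts. Put $\Init=q_0\,f\,\blank^*$, and let $\Bad$ be
the set of encodings of states at $\mathit{rej}$.

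The relation $T$ may swap any two adjacent letters. Further, the solutions of a
transition $\ell\to\ell'$ form a computable finite union of sets
$b+\N p_1+\dots+\N p_h\subseteq\N^6\times\N^6$ \cite{GS}. Write each of the vectors
$b,p_1,\dots,p_h$ as a pair of words with these letter counts, padded with blanks
to equal length, and add
\[
(\ell,\ell')\;b\;p_1^*\cdots p_h^*\;(\blank,\blank)^*
\]
to $T$. Every finite run of the program is simulated from an initial word with
enough blanks. So the system is unsafe if the machine rejects.

If the machine accepts, let $I$ consist of the words whose letter counts, blanks
aside, are congruent modulo $N$ to those of an encoding of a state in $H$. Since
$N\ge2$, an encoding lies in $I$ exactly when its state lies in $H$. Swaps preserve
$I$, and every other step leads from the encoding of a state to the encoding of a
successor. Hence $I$ is an $N$-modular invariant. $\Box$

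\section{Two obstructions to termination}\label{sec:obstr}

\subsection{Counting}

We first record a reduction in which the counter value $m$ is stored as the $m$-th
iterate of a morphism.

\begin{lemma}\label{lem:morphic}
Let $\gamma:A^*\to A^*$ be an injective morphism sending every letter to a word of
length $r\ge2$, and let $a\in A$. A positive variety that contains
$\{\gamma^m(a)\}$ for all $m\ge0$ has no terminating verifier.
\end{lemma}
\Proof Given a two-counter machine with states $Q$, take the alphabet
$Q\cup A_1\cup A_2\cup\{\blank\}$, where $A_1,A_2$ are copies of $A$. A word
encodes the configuration $(q,m_1,m_2)$ if its projections to $Q$, $A_1$ and $A_2$
are $q$, $\gamma^{m_1}(a)$ and $\gamma^{m_2}(a)$. The encodings of one
configuration form a language of the class, being an intersection of three inverse
images of singletons. (For $Q$, map $q$ to $a$ and the other states to $aa$, and
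erase the rest.)

The relation $T$ may swap adjacent letters from different parts of the alphabet.
Let $\mathit{Id}$ be the identity on $(A_2\cup\{\blank\})^*$. The increment, the
zero branch and the decrement of the first counter are, respectively,
\[
\begin{array}{l}
(q,p)\,\{(b\,\blank^{r-1},\gamma(b))\mid b\in A_1\}^*\,\mathit{Id},\qquad
(q,p)\,(a,a)\,\mathit{Id},\\[2pt]
(q,p')\,\{(\gamma(b),b\,\blank^{r-1})\mid b\in A_1\}^*\,\mathit{Id}.
\end{array}
\]
The second counter is treated in the same way. Let $\Init$ be the set of encodings
of $(q_0,0,0)$, and $\Bad$ the set of words containing $\mathit{rej}$.

The zero branch applies to $\gamma^m(a)$ only if $m=0$. The decrement applies only
if $m>0$, and by injectivity it gives $\gamma^{m-1}(a)$. Thus a step from an
encoding leads to an encoding of the same or the next configuration. Conversely,
every finite run is simulated, given enough blanks. If the machine rejects, the
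system is unsafe. If it accepts, the encodings of the finitely many configurations
of its run form an invariant in the class. A terminating verifier would therefore
separate accepting from rejecting machines. $\Box$

\begin{theorem}[first obstruction]\label{th:power}
A positive variety without a power law has no terminating verifier.
\end{theorem}
\Proof Identify the languages in $\C(\{x\})$ with ultimately periodic subsets of
$\N$. They are closed under union, intersection, shifts $U-k=\{m\mid m+k\in U\}$
and divisions $U/p=\{m\mid pm\in U\}$. For all $i\ne j$ one of them contains $i$
but not $j$. Hence every finite binary word is a prefix of the characteristic
sequence of one of them.

Suppose first that their least eventual periods are unbounded. After a shift we
have a purely periodic $U$ with least period $N\ge2$. The intersection of the sets
$U-k$, for $k\in U$ and $k<N$, consists of the $m$ with $U+m\subseteq U$. By
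minimality of $N$ it equals $N\N$. Its shifts are the residue classes modulo $N$,
so $\C$ contains all $N$-modular languages. This holds for arbitrarily large $N$.
By Proposition~\ref{prop:mod}, a terminating verifier would separate accepting from
rejecting machines.

Otherwise the sets have a common eventual period $p$, and every $U/p$ is finite or
cofinite. So for each $k\ge1$ the class contains a finite or cofinite set $F_k$
whose characteristic sequence begins with $0^k1^k0$. Suppose that $F_k$ is finite
for infinitely many $k$. Such an $F_k$ has minimum $k$, and one of its shifts has
maximum $k$. Their intersection is $\{k\}$. By shifting we obtain all singletons,
and Lemma~\ref{lem:morphic} applies with $\gamma(x)=xx$. If instead $F_k$ is
cofinite for infinitely many $k$, we argue in the same way with the finite sets
$(\N\setminus F_k)-k$ of $\overline\C$, and use duality. $\Box$

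\medskip
In particular, there is no terminating verifier for the piecewise testable
languages, nor for any larger class, such as the languages definable in
first-order logic or in its two-variable, $\exists^*\forall^*$ or
$\forall^*\exists^*$ fragment. There is none for the languages recognized by
commutative monoids, by abelian groups, or by $p$-groups for a fixed prime $p$.

\subsection{Zimin words}

A power law such as $x^2=x^3$ prevents a countermodel from counting processes. We
now show that it need not prevent the countermodel from storing counters. The words
used for this, and the method of analysing them, are due to Sapir \cite{Sapir87},
following \cite{BEM,Zimin}. We need a one-directional version of his lemma and give
a complete proof.

Fix $n$, and call the words over $X_n$ \emph{patterns}. A pattern $u$ with $k$
distinct variables \emph{fits} if $\theta(u)$ is a factor of $Z_k$ for some
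substitution $\theta$ that erases no variable of $u$. Write $u\rightsquigarrow v$
if $\theta(v)=\theta(u)$ for every $\theta:X_n^*\to[n+1]^*$ such that $\theta(u)$
is a factor of $Z_{n+1}$. In that case every variable of $v$ occurs in $u$, as one
sees by erasing exactly the variables of $u$. The relation $\rightsquigarrow$ is
preserved when a set of variables is deleted from both sides.

A \emph{colouring} gives each variable $x$ two bits $\lambda(x),\rho(x)$. It is
\emph{consistent} on $u$ if $\rho(x)=\lambda(y)$ for every factor $xy$ of $u$. For
a nonempty word $w=b_1\cdots b_k$ of positive integers put
$\widehat w=(b_1+1)\,1\,(b_2+1)\,1\cdots1\,(b_k+1)$. If $w$ is a factor of $Z_m$,
then $1\widehat w1$ is a factor of $Z_{m+1}$. Given a colouring and a non-erasing
substitution $\theta$, define
\[
\theta^+(x)=1^{1-\lambda(x)}\;\widehat{\theta(x)}\;1^{\rho(x)}.
\]
The junction of $\theta^+(x)$ and $\theta^+(y)$ carries exactly one letter $1$ if
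and only if $\rho(x)=\lambda(y)$.

\begin{lemma}\label{lem:free}
Let a colouring be consistent on $u$, and let $Y$ be a set of variables $y$ with
$\lambda(y)=0$ and $\rho(y)=1$. If the pattern $u'$ obtained from $u$ by deleting
$Y$ fits, then $u$ fits.
\end{lemma}
\Proof We may assume $u'\ne u$. No two variables from $Y$ are adjacent in $u$. So
if $u'$ is empty, $u$ is a single variable and fits. Otherwise let $\theta$ witness
that $u'$ fits. Map the variables in $Y$ to $1$, and the others by $\theta^+$. A
left neighbour of a variable from $Y$ has $\rho=0$, and a right neighbour has
$\lambda=1$. Hence the image of $u$ is a factor of $1\widehat{\theta(u')}1$. This
suffices, since $u$ has more variables than $u'$. $\Box$

\medskip
If each variable is given a source and a target vertex, a nonempty pattern is a
\emph{path} when the target of $x$ is the source of $y$ for each factor $xy$.

\begin{lemma}\label{lem:path}
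If $u$ fits, $u\rightsquigarrow v$, and $u$ is a path, then $v$ is a path with the
same endpoints.
\end{lemma}
\Proof Let $\theta$ witness that $u$ fits, and fix a vertex $z$. Let $\lambda(x)$
indicate whether the source of $x$ is $z$, and $\rho(x)$ whether its target is $z$.
This colouring is consistent on $u$. So $\theta^+(u)$ is a nonempty factor of
$Z_{n+1}$, and $\theta^+(v)=\theta^+(u)$. In this word the letter $1$ alternates
with the other letters, so the colouring is consistent on $v$. Its first letter
shows that the first variables of $u$ and $v$ have the same $\lambda$. Likewise
their last variables have the same $\rho$. As $z$ was arbitrary, the claim follows.
$\Box$

\medskip
Let $r=2n+2$ and $A=[r]\times[r]$. The two components of a letter are its
\emph{type} and its \emph{label}. Put
\[
\gamma(i,c)=(1,i)(2,c)(3,i)(4,c)\cdots(r-1,i)(r,c),\qquad W_m=\gamma^m(1,1).
\]
Any two consecutive letters of $\gamma(a)$ determine $a$. For a substitution
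$\sigma$, let $u^\sigma$ be $u$ with the variables erased by $\sigma$ deleted.

\begin{lemma}\label{lem:sapir}
Let $\sigma(u)$ be a factor of $W_m$. Then $u^\sigma$ fits, and
$u\rightsquigarrow v$ implies $\sigma(v)=\sigma(u)$.
\end{lemma}
\Proof Let $u\rightsquigarrow v$; for the first claim one may take $v=u$. Only the
variables of $u$ matter. We use induction on $m$. For $m=0$ the pattern $u^\sigma$
has length at most one. It fits, and $u^\sigma\rightsquigarrow v^\sigma$ forces
$v^\sigma=u^\sigma$.

Let $m>0$. The types in $W_m=\gamma(W_{m-1})$ run cyclically through $[r]$. Since
$r-1>2n$, there is a $d<r$ such that no $\sigma(x)$ ends with type $d$ or begins
with type $d+1$. For $D\subseteq[r]$ let $\sigma_D$ be $\sigma$ followed by the
projection to the types in $D$. Put $D_0=\{d,d+1\}$, and let $\delta(a)$ be the
pair of letters of these types in $\gamma(a)$. By the choice of $d$ we have
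$\sigma_{D_0}=\delta\circ\sigma'$ for a substitution $\sigma'$ such that
$\sigma'(u)$ is a factor of $W_{m-1}$. By induction,
\begin{equation}\label{eq:ind}
u^{\sigma_{D_0}}\text{ fits},\qquad \sigma_{D_0}(v)=\sigma_{D_0}(u).
\end{equation}

We next show that $u^{\sigma_D}$ fits for every $D\supseteq D_0$, adding one type
at a time. Let $D'=D\cup\{j\}$ with $j\notin D$. For a variable $x$ of
$u^{\sigma_{D'}}$, set $\lambda(x)=0$ iff $\sigma_{D'}(x)$ begins with type $j$.
Set $\rho(x)=0$ iff it ends with the cyclic predecessor of $j$ in $D'$. This
colouring is consistent on $u^{\sigma_{D'}}$. If $\sigma_D$ erases $x$ but
$\sigma_{D'}$ does not, then $\sigma_{D'}(x)$ is a single letter of type $j$, so
$\lambda(x)=0$ and $\rho(x)=1$. Hence Lemma~\ref{lem:free} applies. The case
$D=[r]$ is the first claim.

We may now apply Lemma~\ref{lem:path} to $u^{\sigma_D}$ and $v^{\sigma_D}$, unless
$\sigma_D(u)$ is empty, in which case so is $\sigma_D(v)$. Each variable receives
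the endpoints of its image in a graph of our choice.

First take $D=[r]$, and view a letter of type $i$ as an edge from $i$ to $i+1$
modulo $r$. Then $\sigma(u)$ and $\sigma(v)$ are walks on a cycle with the same
endpoints. By (\ref{eq:ind}) they have equally many letters of type $d$. So they
have the same sequence of types.

Next let $j>d+1$ and $D=D_0\cup\{j\}$. The vertices are now the labels and an extra
vertex $\bullet$. View $\delta(a)$ as an edge from $\bullet$ to the label of the
$j$-th letter of $\gamma(a)$, and $(j,c)$ as an edge from $c$ to $\bullet$. Then
$\sigma_D(u)$ is a walk, so $\sigma_D(v)$ is a walk with the same endpoints. In
such a walk a letter of type $j$ is determined by the preceding pair, or by the
starting vertex if there is none. By (\ref{eq:ind}), the words $\sigma(u)$ and
$\sigma(v)$ agree at all positions of type $j$. For $j<d$ we reverse the edges and
use the following pair. Thus $\sigma(v)=\sigma(u)$. $\Box$

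\begin{theorem}[second obstruction]\label{th:zimin}
Let $\C$ be a positive variety of rank at most $n$ that contains $\{Z_{n+1}\}$.
Then $\C$ contains every $\{W_m\}$, and has no terminating verifier.
\end{theorem}
\Proof By Lemma~\ref{lem:morphic} it suffices to prove the first statement. A
nonempty language (\ref{eq:rank}) for $L=\{W_m\}$ has the form $\sigma^{-1}(w)$,
where $w$ is a factor of $W_m$. Let $X$ be the set of variables not erased by
$\sigma$. Then $\sigma^{-1}(w)$ is the inverse image of the finite set
$P=\sigma^{-1}(w)\cap X^*$ under the projection to $X$. It remains to find, for each
$u\in P$, a language of $\C(X)$ that contains $u$ and is contained in $P$.

Whenever $\theta(u)$ is a factor of $Z_{n+1}$, the language
$L_\theta=\{v\in X^*\mid\theta(v)=\theta(u)\}$ is an inverse image of a quotient of
$\{Z_{n+1}\}$, and so lies in $\C$. By Lemma~\ref{lem:sapir} the pattern $u$ fits.
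Hence some such $\theta$ is non-erasing, and its $L_\theta$ is finite. By the same
lemma, each $v\in X^*\setminus P$ is omitted by some $L_\theta$. A finite
intersection of these languages is therefore as required. $\Box$

\section{Termination and relative completeness}\label{sec:term}

\subsection{Well quasi-orders}

The next proposition is the familiar direction, in the form suited to FCM.

\begin{proposition}\label{prop:wqo}
Suppose that each $\Sigma^*$ carries a monotone wqo, recursively enumerable
uniformly in $\Sigma$, and that the languages of $\C$ are all upward closed or all
downward closed. Then $\C$ has a computable size bound. Moreover, if $E$ is finite
and one of $\Rightarrow_E^*$ and its converse is a wqo over every alphabet, then
$\Inv(\Reg(E))$ is decidable.
\end{proposition}
\Proof Let $I$ be the least set that contains $\Init$ and is closed under $T$ and
under the order, in the given direction. It is regular, and it is contained in
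every invariant from $\C$. Enumerate $I$, and in parallel search for a finite model
of $\Phi_\Sy$. If $I$ meets $\Bad$, there is no invariant in $\C$. If it does not,
a finite model exists by Proposition~\ref{prop:adequacy}. So one of the two searches
succeeds. We output $0$ if the first does, and the size of the model if the second
does. For the last statement, close $I$ under $\Rightarrow_E$ and search for a
finite model of $\Phi_\Sy\cup\Phi_E$. Then exactly one search succeeds. $\Box$

\medskip
Two examples are classical. The rule $\eps\to x$ generates the subword order. The
rules $xy\to yx$ and $x^i\to x^j$, with $i<j$, generate a wqo by Dickson's lemma.
We need a third. For $q\ge1$ and $0\le l\le q$ consider the rule
\[
P_{l,q}:\qquad s_1\cdots s_l\;x\;s_{l+1}\cdots s_q\ \to\
x\,s_1\,x\,s_2\cdots x\,s_q\,x .
\]
It allows us to choose an occurrence of a letter, the \emph{pivot}, and to insert
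simultaneously $l$ copies of that letter anywhere on its left and $q-l$ copies
anywhere on its right.

\begin{lemma}\label{lem:pivot}
The rule $P_{l,q}$ generates a wqo over every alphabet.
\end{lemma}
\Proof Let $w_1,w_2,\dots$ be an infinite sequence. In each word mark the first
and the last occurrence of every letter as such, and treat marked letters as new
letters. Passing to a subsequence, we may assume that the marked words form a chain
for the subword order, contain the same marked letters, and have the same letter
counts modulo $q$. The set $J$ of all their subwords is regular; let a
deterministic automaton with $N$ states accept it. Call an unmarked letter
\emph{growing} if its count is unbounded along the chain. Fix $i$ such that in
$w_i$ every growing letter occurs more than $N$ times and every other letter has
reached its final count.

For a growing letter $a$, the run on $w_i$ has a loop that begins with an
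occurrence of $a$. By pumping the loop and deleting letters, we can replace this
occurrence by $a^{2q+1}$ without leaving $J$. Do so for each growing letter in
turn. The result is a subword of some $w_j$ with $j>i$. Embed $w_i$ into $w_j$
accordingly, sending each replaced occurrence to the middle of its block. Call the
positions of $w_j$ in the image \emph{present} and the others \emph{missing}.

For each letter $a$, the first and last occurrences in $w_j$ are present, and the
number of missing occurrences is a multiple of $q$. If this number is positive,
some present occurrence has at least $q$ missing ones on each side. We insert the
missing occurrences one letter at a time. If $l=0$ we use the first occurrence as
the pivot throughout, and if $l=q$ the last.

Otherwise put $l'=q-l$. As long as occurrences are missing, we maintain a pivot with
$\alpha\ge l$ missing occurrences on its left and $\beta\ge l'$ on its right. If
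$\alpha+\beta=q$, one step finishes. If $\alpha\ge2l$ and $\beta\ge2l'$, we make a
step and keep the pivot. In the remaining case $\alpha+\beta\ge2q$ and, by
symmetry, $\alpha<2l$. Then $\beta\ge(2l-\alpha)+2l'$. Insert any $l$ missing
occurrences on the left. On the right, skip the nearest $2l-\alpha$ and insert the
next $l'$. The first of these has exactly $l$ missing occurrences on its left and
at least $l'$ on its right, and it becomes the pivot. Hence $w_i$ rewrites to
$w_j$. $\Box$

\subsection{Marked concatenation and monotonic abstraction}

\begin{lemma}\label{lem:marked}
Let $\C$ be a positive variety closed under marked concatenation. Then either
$\C=\Reg(\eps\to x)$, or $\C$ contains the complement of $\{Z_m\}$ for every $m$.
\end{lemma}
\Proof The class contains all languages $\Sigma^*a_1\Sigma^*\cdots a_k\Sigma^*$,
and hence all of $\Reg(\eps\to x)$. If $\eps\le_\C x$, it contains nothing else.
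Otherwise some language in $\C(\{x\})$ contains $\eps$ but not $x$. Intersect its
inverse images under the $m$ morphisms $[m]^*\to x^*$ that count one letter. We get
a language $K\in\C$ that contains $\eps$ but no word in which some letter occurs
exactly once. In particular, $K$ contains no nonempty factor of $Z_m$.

For a proper subword $a_1\cdots a_k$ of $Z_m$, the language $Ka_1K\cdots a_kK$
contains this subword but not $Z_m$. The words that are not subwords of $Z_m$ form
a language in $\Reg(\eps\to x)$. The union of all these languages is the complement
of $\{Z_m\}$. $\Box$

\begin{theorem}[uniqueness of monotonic abstraction]\label{th:unique}
Among the positive varieties of finite rank closed under marked concatenation,
exactly one has a terminating verifier: the class of languages upward closed for
the subword order.
\end{theorem}
\Proof This class has rank one, is closed under marked concatenation, and has a
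terminating verifier by Proposition~\ref{prop:wqo}. Every other class is excluded
by Lemma~\ref{lem:marked}, Theorem~\ref{th:zimin} and duality. $\Box$

\medskip
The upward closed sets are those computed by backward reachability under monotonic
abstraction. By duality, their complements are characterized in the same way, with
the universal counterpart of marked concatenation.

\subsection{Concatenation and hiding}

We first turn the absence of a language from $\C$ into a rule. Let
$\varphi:[m]^*\to[m-1]^*$ erase the letter $1$ and decrease the other letters by
one, so that $\varphi(Z_m)=Z_{m-1}$.

\begin{lemma}\label{lem:compact}
Let $\C$ be a positive variety with $x^i\le_\C x^j$ for some $i<j$. Suppose that
for some Zimin word the complement of its singleton is not in $\C$. Then there are
$m\ge1$ and $u\ne Z_m$ with $u\le_\C Z_m$ and $\varphi(u)=Z_{m-1}$.
\end{lemma}
\Proof Take the least $m$ such that the complement of $\{Z_m\}$ is not in $\C$.
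Then $m\ge1$, and the words $w$ with $\varphi(w)\ne Z_{m-1}$ form a language
$L\in\C$. The other words arise from $Z_m$ by replacing each $1$ by a power of $1$.
An exponent above $j+1$ can be lowered by $j-i$. This gives a $\le_\C$-smaller word
in which that exponent is still at least $2$. So each of these words, except $Z_m$,
lies above one of the finitely many $u\ne Z_m$ of this form with all exponents at
most $j+1$. If no such $u$ satisfied $u\le_\C Z_m$, each would lie in a language of
$\C$ omitting $Z_m$. The union of these languages with $L$ would be the complement
of $\{Z_m\}$, a contradiction. $\Box$

\medskip
Next, both closure properties allow us to make the left side of a rule
\emph{linear}, that is, free of repeated letters. For hiding, linearization of this
kind is known from the study of power semigroups; see \cite{ACKP}.

\begin{lemma}\label{lem:lift}
Let $\C$ be a positive variety closed under concatenation or under hiding, and let
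$a_1\cdots a_k\le_\C w$ over $\Sigma$. Let $y_1,\dots,y_k$ be distinct new letters,
and let $\pi$ fix $\Sigma$ and map $y_i$ to $a_i$. Then $y_1\cdots y_k\le_\C v$ for
some $v$ with $\pi(v)=w$.
\end{lemma}
\Proof Suppose that $\C$ is closed under hiding and that there is no such $v$. As
$\pi^{-1}(w)$ is finite, some $L\in\C$ contains $y_1\cdots y_k$ and is disjoint
from $\pi^{-1}(w)$. Then $\pi(L)\in\C$ contains $a_1\cdots a_k$ but not $w$, a
contradiction.

Suppose that $\C$ is closed under concatenation. If $k=0$, take $v=w$. Otherwise
choose $L_i\in\C$ that contains $a_i$ and omits every factor $w'$ of $w$ with
$a_i\not\le_\C w'$. The product $L_1\cdots L_k$ contains $a_1\cdots a_k$, and hence
$w$. Thus $w=w_1\cdots w_k$ with $a_i\le_\C w_i$. Rename $a_i$ to $y_i$ in the
$i$-th inequality, and multiply the results. $\Box$

\begin{proposition}\label{prop:linear}
Let $\C$ be a positive variety that is closed under concatenation or under hiding
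and satisfies condition (d). Then $\C\subseteq\Reg(E)$ for a finite $E$ such that
one of $\Rightarrow_E^*$ and its converse is a wqo over every alphabet.
\end{proposition}
\Proof If $x\le_\C\eps$, take $E=\{x\to\eps\}$. Assume from now on that this is not
the case. Whenever $y_1\cdots y_k\le_\C v$ with the $y_i$ distinct, every $y_i$
occurs in $v$; otherwise erasing all other letters would give $y_i\le_\C\eps$. By
Lemma~\ref{lem:lift}, $u\le_\C w$ therefore implies $|u|\le|w|$. So the power law
reads $x^i\le_\C x^j$ with $i<j$. If $xy\le_\C yx$, these two rules form the
required $E$. Assume that this is not the case either.

Lemmas~\ref{lem:compact} and~\ref{lem:lift} give $y=y_1\cdots y_k\le_\C v$, where
$\pi(v)=Z_m$, $\pi(y)\ne Z_m$ and $\varphi(\pi(y))=Z_{m-1}$. Call a letter $z$
\emph{high} if $\pi(z)>1$, and \emph{low} otherwise. The words $y$ and $v$ have
equally many high positions, and each $y_i$ occurs in $v$. So they have the same
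high letters, each occurring once. Any two letters that occur once on both sides
appear in the same order, for otherwise erasing the rest would give commutativity.
Since $v\ne y$, it follows that some low letter $x$ occurs more often in $v$ than in
$y$.

Between two consecutive occurrences of $x$ in $v$ there is a high letter, because
$\pi(v)=Z_m$. Keep one high letter from each such gap, keep $x$, and erase all
other letters. The right side becomes $x\,s_1\,x\cdots s_q\,x$ for some $q\ge0$. If
$x$ occurs in $y$, then $q\ge1$ and the rule obtained is some $P_{l,q}$. If not,
the left side is $s_1\cdots s_q$, and multiplying both sides on the right by
$s_{q+1}x$ gives $P_{q+1,q+1}$. In both cases Lemma~\ref{lem:pivot} applies. $\Box$

\subsection{Proof of the classification}

We can now prove Theorem~\ref{th:main}. We have already noted that (b) implies (a).

Suppose that (d) fails. If there is no power law, the words $x^k$ form an infinite
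antichain, and Theorem~\ref{th:power} applies. If $\C$ or $\overline\C$ contains
$\{Z_{n+1}\}$, then Theorem~\ref{th:zimin} applies, and the words $W_m$ form an
infinite antichain. In both cases (a) and (c) fail.

Suppose that (d) holds. We prove (b) and (c). By duality we may assume that $\C$
itself has the closure property. For marked concatenation, Lemma~\ref{lem:marked}
gives $\C=\Reg(\eps\to x)$. For concatenation or hiding we use
Proposition~\ref{prop:linear}. In these cases $\le_\C$ or its converse contains a
wqo, which gives (c), and Proposition~\ref{prop:wqo} gives (b).

Finally, let $\C$ be closed under complement. Then $\le_\C$ is symmetric, and
$u\le_\C v$ says that the syntactic monoids of all languages in $\C$ satisfy the
identity $u=v$. These monoids satisfy $x^i=x^j$ for some $1\le i<j$. By
Lemma~\ref{lem:compact} they also satisfy a nontrivial identity $Z_m=u$, and hence
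$Z_{m+1}=Z_m\,(m+1)\,u$. By Proposition~\ref{prop:sapir} their size is bounded by a
computable function of $|\Sigma|$. So every $\C(\Sigma)$ is finite, and (b) and (c)
follow.

To decide $\Inv(\C)$, list the languages recognized by monoids within this bound,
and test each for being an invariant and for belonging to $\C$. The second test
compares the finitely many languages (\ref{eq:rank}), which can be computed from
the monoid, with the fixed finite list $\C(X_n)$. Conversely, decidability of
$\Inv(\C)$ implies (a), and finiteness of every $\C(\Sigma)$ implies (c). $\Box$

\subsection{Consequences}

For axioms that one would actually give to a model finder, the criterion is a
finite check. A rule is \emph{unbalanced} if some variable has different numbers of
occurrences on its two sides. A set of rules is \emph{symmetric} if it is closed
under exchanging the two sides; it then amounts to a set of monoid identities.

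\begin{corollary}\label{cor:rules}
Let $E$ be a finite set of rules with at most $n$ variables each. Assume that $E$
is symmetric, or that all left sides are linear, or that all right sides are
linear. If some rule is unbalanced and $u\Rightarrow_E Z_{n+1}\Rightarrow_E v$ for
some $u,v\in[n+1]^*\setminus\{Z_{n+1}\}$, then $\Inv(\Reg(E))$ is decidable.
Otherwise $\Reg(E)$ has no terminating verifier.
\end{corollary}
\Proof The stated condition is (d) for $\Reg(E)$. If $E$ is symmetric, the class is
closed under complement and Theorem~\ref{th:main} applies. If the left sides are
linear, every rewriting step lifts along a surjective letter-to-letter morphism, so
the class is closed under hiding. If (d) fails, we use Theorem~\ref{th:main} again.
If it holds, we add to $E$ the rules from Proposition~\ref{prop:linear}, which does
not change the class, and apply Proposition~\ref{prop:wqo}. The third case is dual.
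$\Box$

\medskip
For example, the existence of a finite countermodel satisfying $x=x^{k}$ is
decidable for each $k\ge2$, while for $x^2=x^3$ there is no terminating verifier.
The abstraction $xyx\to xy$, which drops a block of processes if a copy remains
somewhere on its left, is decidable. For $xx\to x$, which requires the copy to be
adjacent, there is no terminating verifier.

Two further families can be classified without any assumption on rank. For a class
$\D$, let $\Pol(\D)$ consist of the finite unions of languages
$L_0a_1L_1\cdots a_kL_k$ with all $L_i\in\D$. If $\D$ is a positive variety closed
under complement, then $\Pol(\D)$ is a positive variety \cite{PW}. It is level
$1/2$ of the concatenation hierarchy over $\D$, and its Boolean closure is level
$1$.

\begin{corollary}\label{cor:hier}
(1) A positive variety of commutative languages has a terminating verifier if and
only if it has a power law.

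\noindent
(2) Let $\D$ be a positive variety closed under complement. Then $\Pol(\D)$ has a
terminating verifier if and only if the syntactic monoids of $\D$ are groups of
bounded exponent. No level from $1$ upwards has one.
\end{corollary}
\Proof Part (1) follows from Theorem~\ref{th:power}, Dickson's lemma and
Proposition~\ref{prop:wqo}.

For (2), level $1$ contains the piecewise testable languages, so it has no
terminating verifier. Suppose that $\Pol(\D)$ has one. Then $\D$ has a power law,
so the equivalence $\le_\D$ has finite index on $x^*$ and its classes belong to
$\D$. If the class of $\eps$ were $\{\eps\}$, then $\Pol(\D)$ would contain every
$\{x^k\}$, contrary to Theorem~\ref{th:power}. Hence $\D$ satisfies $x^p=\eps$ for
some $p\ge1$.

Conversely, let $\D$ satisfy $x^p=\eps$. By Proposition~\ref{prop:sapir} we can
compute a morphism $h$ from $\Sigma^*$ to a finite group that recognizes all of
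$\D(\Sigma)$. The languages in $\Pol(\D)$ are closed under insertion of words from
$h^{-1}(1)$. These insertions generate a monotone wqo: label each position by the
$h$-value of the prefix before it, and apply Higman's lemma to labelled words with
a common $h$-value. Now use Proposition~\ref{prop:wqo}. $\Box$

\medskip
Part (2) also shows that finite rank cannot be omitted from
Theorem~\ref{th:unique}.

\section{Related work}\label{sec:rel}

The view of countermodels as monoids, and the comparison with monotonic
abstraction, come from \cite{L10}. Learning-based methods \cite{CHLR,SPJ} search
the same space of regular invariants, again without a general guarantee of
termination.

The closest earlier work is that of Padon, Immerman, Shoham, Karbyshev and Sagiv
\cite{Padon}. They associate a quasi-order with a language of invariants, as we do,
and show that inference is decidable, under effectiveness assumptions, when this
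order is a wqo. They also prove undecidability for particular languages, among them
alternation-free invariants of list programs. Lemma~\ref{lem:morphic} follows their
plan of describing a halting run by a finite disjunction. Our contribution is the
converse of their sufficient condition for a whole family of classes. It includes
classes that cannot isolate any configuration and classes that cannot count. For
numerical programs, the existence of invariants has been studied domain by domain
\cite{Mon17,FLOOPW,Mon26}. Equality guards were already used to obtain
undecidability for affine programs in \cite{MOS}.

Esparza, Raskin and Welzel-Mohr \cite{ERW} and Czerner, Esparza, Krasotin and
Welzel-Mohr \cite{CEKW} obtain terminating methods in another way. They fix a
regular family of constraints and intersect its inductive members. Such families
need not be closed under union or inverse morphisms, so their results are
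consistent with ours.

If $T$ is empty, $\Inv(\C)$ is the separation problem for $\C$. This is decidable
for piecewise testable languages \cite{CMM} and for first-order logic \cite{PZ}.
Theorem~\ref{th:power} shows that such algorithms cannot be extended to inductive
separators for any positive variety without a power law.

On the algebraic side, the role of Zimin words in Burnside problems was discovered
by Sapir \cite{Sapir87,Sapir91}, and Dolinka \cite{Dolinka} adapted it to the
ordered setting of semirings. The equivalence between (d) and finiteness, for
classes closed under complement, is essentially Sapir's theorem. What is new in
that case is the equivalence with termination. Word problems in varieties,
including their versions for finite semigroups, are surveyed in \cite{KS}.

\section{Conclusion}\label{sec:con}

We have determined when the search for finite countermodels can be made to
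terminate, for all positive varieties of finite rank closed under complement,
concatenation, marked concatenation or hiding, and for their duals. In this family
well quasi-ordering is necessary as well as sufficient. When it fails, no sound and
terminating method is complete relative to the class.

Two restrictions should be kept in mind. First, the lower bounds use arbitrary
length-preserving transducers, with the alphabet part of the input. Particular
families of protocols may allow termination for larger classes of invariants.
Second, the two obstructions need no closure property, and the first needs no bound
on rank, but our proof that they are the only ones uses both assumptions. Whether a
terminating verifier forces a wqo for every positive variety remains open.

\end{document}
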